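\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}
\usepackage{hyperref}

\def\E{\mathbb{E}}
\def\C{\mathcal{C}}
\def\HC{\mathcal{H}(\mathcal{C})}
\def\est{\widehat\tau_{DIM}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{A Counting Proof of Minimax Optimality for Cluster Randomized\\ One-Sided Bipartite Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When treating one unit changes the outcomes of others, randomizing whole clusters can reduce the bias of the difference-in-means estimator. For one-sided bipartite experiments with linear outcomes, Brennan, Mirrokni and Pouget-Abadie showed that the remaining bias is a weighted cut, so that a minimum balanced cut has minimax bias among balanced clusterings. We give a short proof of this theorem that evaluates no assignment probability, conditional expectation or covariance. It rests on the fact that a difference in means does not change when one number is subtracted from every observation. Subtracting the assignment of a single unit erases that unit's cluster, and symmetry divides the unchanged total equally among the other units. The same count gives their covariance characterization of the optimal clustering and their two bounds for nonlinear outcomes.
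\end{abstract}

\section{Introduction}

Interference arises in a marketplace experiment when buyers affect one another through the sellers they share. A \emph{one-sided bipartite experiment} models this with a weighted bipartite graph. One side, the \emph{experimental units}, is randomized and measured. The other side, the \emph{interference units}, only transmits the effects of treatment.

Brennan, Mirrokni and Pouget-Abadie~\cite{BMP} asked how to split $N$ experimental units into $K$ equal clusters before randomizing. Their main result \cite[Lemma 3.2]{BMP} says that every pair of units separated by the clustering contributes to the bias in proportion to the influence of one on the other, with coefficient $\frac2N\cdot\frac K{K-1}$. The minimax optimality of a minimum cut follows from this formula.

In this note we obtain the coefficient by reading it as
\[
\frac2N\cdot\frac K{K-1}=\frac{2}{\text{number of units outside one cluster}}.
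\]
Code the assignments as $Z_i=\pm1$ and fix a unit $j$. In every realization, the numbers $Z_i-Z_j$ have a treated mean that exceeds their control mean by exactly $2$. The units in the cluster of $j$ contribute nothing to this difference. All other units play the same role, so in expectation they contribute equally. Appendices~\ref{app:lemma} and~\ref{app:main} turn this observation into a complete proof, which uses no outside result.

\subsection{Related work}

The link between bias and cut weight predates the bipartite setting. Eckles, Karrer and Ugander~\cite[Theorem 2.1]{EKU} derive it for linear outcomes and independently assigned clusters, and they treat a balanced design in their Appendix A.2. For unit-level complete randomization, Karwa and Airoldi~\cite[Proposition 4.3]{KA} compute the bias for the direct effect under homogeneous linear interference. Jagadeesan, Pillai and Volfovsky~\cite{JPV} bound that bias under Lipschitz interference. They write the estimator with signed weights of total zero, as we do.

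The proof in \cite[Appendix F]{BMP} first decomposes the bias into conditional expectations, one for each unit and arm. It converts these into conditional probabilities that two units disagree, evaluates the probability in each arm, and adds the two values. The number of treated clusters cancels at that last step.

The shortest earlier route we know goes through Yu, Airoldi, Borgs and Chayes~\cite[Section 5]{YABC}. For additive interference, they express the bias of the Horvitz--Thompson estimator through the ratios $\mathrm{Cov}(Z_i,Z_j)/\mathrm{Var}(Z_i)$. Related covariance and expected-cut formulas appear in \cite[Proposition 1]{OCD} and \cite[Theorem 3.2 and Proposition 3.8]{COSTA}. To reach the theorem this way, one identifies the two estimators using the marginal treatment probabilities, derives the covariance formula, and shows that distinct clusters have correlation $-1/(K-1)$. That route is elementary, and its formula also covers designs with no symmetry. For the design at hand, we replace its three steps by one averaging argument, in which the treated fraction never appears.

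Finding an expectation by dividing a known total among symmetric terms is a classical device in survey sampling \cite[Chapter 2]{Cochran}, and it is also a standard way to find the correlation $-1/(K-1)$. Our contribution is to apply it to the estimator itself, evaluated on the differences $Z_i-Z_j$, which yields the bias coefficient directly. The model, the objective and the optimality statements are due to~\cite{BMP}.

\section{Models and estimators}

There are $N$ experimental units and $M$ interference units, joined by weights $w_{is}\ge0$. Every vertex has positive total weight, so that the averages below are defined. An assignment is a vector $\mathbf Z\in\{-1,1\}^N$, with $Z_i=1$ meaning treatment. The estimand is the average total treatment effect
\[
\tau=\frac1N\sum_{i}\bigl(Y_i(\mathbf 1)-Y_i(-\mathbf 1)\bigr).
\]

\subsection{The potential outcome model}

Each outcome is a fixed function $Y_i(Z_i,e_i)$ of the unit's assignment and its \emph{exposure} $e_i$, so only $\mathbf Z$ is random. The main theorem concerns the linear model
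\begin{equation}\label{eq:linear}
Y_i=\alpha_i+\beta_iZ_i+\gamma_ie_i,
\end{equation}
with arbitrary real coefficients.

\subsection{The exposure model}

Exposure is obtained by averaging twice across the graph, first to form a \emph{dose} $d_s$ at each interference unit:
\[
d_s=\frac{\sum_jw_{js}Z_j}{\sum_kw_{ks}},\qquad e_i=\frac{\sum_sw_{is}d_s}{\sum_tw_{it}}.
\]
Substitution gives
\begin{equation}\label{eq:P}
e_i=\sum_jP_{ij}Z_j,\qquad P_{ij}=\sum_{s}\frac{w_{is}}{\sum_tw_{it}}\,\frac{w_{js}}{\sum_kw_{ks}}\ \ge0.
\end{equation}
When $\mathbf Z=\pm\mathbf 1$, all these averages equal $\pm1$. Hence $\sum_jP_{ij}=1$, and in the linear model $\tau=\frac2N\sum_i(\beta_i+\gamma_i)$.

\subsection{The estimator}

With $N_T$ treated units and $N_C$ controls, the difference in means is
\[
\est=\sum_ia_iY_i,\qquad
a_i=\begin{cases}\phantom{-}1/N_T&\text{if }Z_i=1,\\ -1/N_C&\text{if }Z_i=-1.\end{cases}
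\]

\section{Experimental design}

\begin{definition}[Balanced design]\label{def:design}
Fix integers $0<K_T<K$ with $K$ dividing $N$. A \emph{balanced clustering} $\C$ divides the experimental units into $K$ clusters of size $N/K$. The design $\mathcal D(\C)$ treats a uniformly random set of $K_T$ clusters and places the others in control.
\end{definition}

Expectations are taken under $\mathcal D(\C)$, and optimization over $\C$ is over balanced clusterings. We write $\C(i)$ for the cluster containing $i$, and
\[
m=N-\frac NK
\]
for the number of units outside a given cluster. Thus $\frac2m=\frac2N\cdot\frac K{K-1}$.

\subsection{The bias and the cut objective $\HC$}

Define the influence reaching $i$ from other clusters, and its total, by
\[
h_i=\sum_{j\notin\C(i)}P_{ij},\qquad \HC=\sum_ih_i .
\]

\begin{theorem}[{\cite[Lemma 3.2]{BMP}}]\label{thm:main}
In the linear model \eqref{eq:linear}, every balanced design satisfies
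\begin{equation}\label{eq:bias}
\tau-\E[\est]=\frac2N\cdot\frac K{K-1}\sum_i\sum_{j\notin\C(i)}\gamma_iP_{ij}.
\end{equation}
If the $\gamma_i$ range over an interval $[\Gamma_0,\Gamma_1]$ with $\Gamma=\max(|\Gamma_0|,|\Gamma_1|)>0$, then the largest absolute bias is $2\Gamma\HC/m$. Consequently,
\[
\arg\min_\C\ \max_{\gamma\in[\Gamma_0,\Gamma_1]^N}\bigl|\tau-\E[\est]\bigr|=\arg\min_\C\HC .
\]
\end{theorem}

The common interval is the meaning given to the hypothesis ``$\gamma_i=O(1)$'' in the proof in~\cite{BMP}. In the excluded case $\Gamma=0$, every clustering has zero bias.

\textbf{A statistical reading of $\HC$.} A small cut also keeps exposures aligned with assignments. The following identity implies \cite[Lemma 3.3]{BMP}.

\begin{lemma}\label{lem:cov}
Every balanced design satisfies
\[
\mathrm{Tr}\bigl(\mathrm{Cov}(\mathbf Z,\mathbf e)\bigr)=\frac{4N_TN_C}{N}\Bigl(1-\frac{\HC}{m}\Bigr).
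\]
In particular, the clusterings that maximize this trace are those that minimize $\HC$.
\end{lemma}

\section{Robustness}\label{sec:robust}

The count also recovers both nonlinear results of~\cite{BMP}, with the same constants. They follow from a single inequality, proved in Appendix~\ref{app:robust}.

\subsection{Lipschitz outcomes}

\begin{lemma}[{\cite[Lemma 4.1]{BMP}}]\label{lem:lip}
Let $L>0$. Over all outcome functions $Y_i(z,e)$ that are $L$-Lipschitz in $e$, the maximum of $|\tau-\E[\est]|$ is $2L\HC/m$. The minimax clusterings for this class are therefore the minimizers of $\HC$.
\end{lemma}

\subsection{Outcomes that are flat near full exposure}

\begin{lemma}[{\cite[Lemma 4.2]{BMP}}]\label{lem:flat}
Let $\Delta>0$ and $B\ge0$. Suppose that for all $i$, $z\in\{-1,1\}$ and $e\in[-1,1]$, the quantity $|Y_i(z,e)-Y_i(z,z)|$ is at most $B$, and is zero when $|z-e|<\Delta$. Then
\[
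\bigl|\tau-\E[\est]\bigr|\le\frac{2B}{\Delta m}\,\HC .
\]
\end{lemma}

\noindent Section and statement numbers in citations refer to the arXiv versions.

\appendix

\section{Other normalizations of dose and exposure}

Appendix A of~\cite{BMP} allows either denominator in \eqref{eq:P} to be dropped. The proofs below cover this, and in fact any exposure $\mathbf e=P\mathbf Z$ with nonnegative entries. Let $r_i=\sum_jP_{ij}$, so that $e_i\in[-r_i,r_i]$ and full exposure to arm $z$ is $r_iz$.

In Appendix~\ref{app:proofs} and in the hypothesis of Lemma~\ref{lem:flat}, replace $z-e$ by $r_iz-e$ and $Y_i(z,z)$ by $Y_i(z,r_iz)$, including at $(z,e)=(Z_i,e_i)$. Replace $\beta_i+\gamma_i$ by $\beta_i+r_i\gamma_i$ throughout. Theorem~\ref{thm:main} and the bounds of Section~\ref{sec:robust} then hold as written. In Lemma~\ref{lem:cov} and its proof, the constant $1$ becomes $\frac1N\sum_ir_i$, which does not depend on $\C$.

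\section{Proofs}\label{app:proofs}

We begin with the count, and then deduce each statement from it.

\subsection{A counting lemma}\label{app:lemma}

\begin{lemma}[Equal shares]\label{lem:shares}
For every unit $i$ and every $j\notin\C(i)$,
\[
\E[a_i]=0,\qquad \E[a_iZ_i]=\frac2N,\qquad \E[a_i(Z_i-Z_j)]=\frac2m .
\]
\end{lemma}

\begin{proof}
Fix $j$. The weights $a_i$ total $1$ over the treated units and $-1$ over the controls, so in every realization
\[
\sum_ia_i=0,\qquad \sum_ia_iZ_i=2,\qquad \sum_{i\notin\C(j)}a_i(Z_i-Z_j)=2 .
\]
The third identity is the second minus $Z_j$ times the first, with the zero terms $i\in\C(j)$ omitted.

Within each sum, all terms have the same expectation. Indeed, exchanging the assignments of $\C(i)$ and $\C(i')$ preserves the design and turns term $i$ into term $i'$. (In the third sum neither cluster contains $j$, so $Z_j$ is unchanged.) Now divide each total by its number of terms: $N$, $N$ and $m$.
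\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

The rows of $P$ sum to one and $\mathbf Z$ is constant on clusters, so
\begin{equation}\label{eq:gap}
Z_i-e_i=\sum_{j\notin\C(i)}P_{ij}(Z_i-Z_j),
\qquad\text{and Lemma~\ref{lem:shares} gives}\qquad
\E[a_i(Z_i-e_i)]=\frac{2h_i}m .
\end{equation}
Write $Y_i=\alpha_i+(\beta_i+\gamma_i)Z_i-\gamma_i(Z_i-e_i)$. Multiplying by $a_i$, taking expectations and summing, we obtain
\[
\E[\est]=0+\frac2N\sum_i(\beta_i+\gamma_i)-\frac2m\sum_i\gamma_ih_i=\tau-\frac2m\sum_i\gamma_ih_i,
\]
which is \eqref{eq:bias}.

Since $h_i\ge0$, we have $|\sum_i\gamma_ih_i|\le\Gamma\HC$, with equality when all $\gamma_i$ equal one endpoint of absolute value $\Gamma$. The largest absolute bias is therefore $(2\Gamma/m)\HC$. The factor $2\Gamma/m$ is positive and independent of $\C$, so the minimizers agree. \qed

\subsection{Proof of Lemmas~\ref{lem:lip} and~\ref{lem:flat} (nonlinear outcomes)}\label{app:robust}

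Both hypotheses imply $|Y_i(z,z)-Y_i(z,e)|\le L|z-e|$, where we set $L=B/\Delta$ in Lemma~\ref{lem:flat}. As $z$ takes only two values, we can write $Y_i(z,z)=u_i+v_iz$ with constants $u_i,v_i$. Lemma~\ref{lem:shares} then gives $\E\sum_ia_iY_i(Z_i,Z_i)=\frac2N\sum_iv_i=\tau$. Also $a_i(Z_i-e_i)\ge0$, because $a_i$ has the sign of $Z_i$, and so does $Z_i-e_i$ unless it is zero. By \eqref{eq:gap},
\[
\bigl|\tau-\E[\est]\bigr|
=\Bigl|\E\sum_ia_i\bigl(Y_i(Z_i,Z_i)-Y_i(Z_i,e_i)\bigr)\Bigr|
\le L\sum_i\E[a_i(Z_i-e_i)]=\frac{2L}m\,\HC .
\]
In the Lipschitz class, $Y_i(z,e)=Le$ attains this bound by \eqref{eq:bias}. \qed

\subsection{Proof of Lemma~\ref{lem:cov} (covariance of exposure and assignment)}

We have $\E Z_i=(N_T-N_C)/N$. So $Z_i-\E Z_i$ equals $2N_C/N$ under treatment and $-2N_T/N$ under control, which in both cases is $(2N_TN_C/N)\,a_i$. By Lemma~\ref{lem:shares} and \eqref{eq:gap},
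\[
\sum_i\mathrm{Cov}(Z_i,e_i)=\frac{2N_TN_C}N\sum_i\E[a_ie_i]
=\frac{4N_TN_C}{N}\Bigl(1-\frac{\HC}m\Bigr).
\]
The numbers $N_T$, $N_C$ and $m$ are positive and do not depend on $\C$, which gives the last assertion. \qed

\end{document}
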